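\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{parskip}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Heavy}{\mathcal{H}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Multi-probe consistent hashing for every set of nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

We ask what it costs for a history-independent consistent hash to be balanced on
\emph{every} set of nodes, including sets chosen with knowledge of the hash
function. We work in the static cell-probe model with ideal hash functions, $N$
possible node identifiers and $O(s)$ words per node, $s\ge2$. For fixed
$\varepsilon$, a peak-to-average load ratio of $1+\varepsilon$ costs
$\Theta(1+\frac{\ln N}{\ln s})$ memory reads per lookup, and multi-probe
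consistent hashing with compressed virtual nodes attains this. If the number of
nodes is known within a factor of two and lies between $N^{\Omega(1)}$ and
$N^{1/3}$, the cost falls to $\Theta(1+\frac{\ln\ln N}{\ln s})$ for
$s\ge(\ln\ln N)^2$. Even then, linear memory and constant lookup time are
incompatible.

\section{Introduction}

A consistent hash \cite{Karger} lets clients agree on the owner of a key from the
set of live nodes alone, and moves a key only when its owner leaves or a new node
takes it. Appleton and O'Reilly's \emph{multi-probe consistent hash} \cite{AO}
places each node on a ring, probes the ring $K$ times per key, and picks the node
which follows a probe most closely. With linear memory its peak-to-average load
ratio is $\frac{K}{K-1}+o(1)$, with high probability for a set of nodes fixed in
advance.

But every client knows the hash function. Anyone who can choose identifiers can
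pack the nodes into a short arc, and the first node of that arc then receives
almost every key. We would like the following properties instead:
\begin{enumerate}
\item Assignments depend only on the key and the live set, and move only when
  necessary.
\item The peak-to-average load ratio is at most $1+\varepsilon$ for every live
  set.
\item Memory is nearly linear in the number $n$ of nodes, and lookups are fast.
\end{enumerate}
The multi-probe rule is a promising start, because its peak load is bounded by
one global statistic: how much of the ring lies near a node. An adversary can
isolate one node cheaply, but must pay for many nodes to change this statistic.

Ring consistent hash \cite{Karger} and Guan's local rendezvous hash \cite{Guan}
have fast lookups. However their balance guarantees also assume that the nodes
are placed at random.

The highest random weight algorithm \cite{Thaler} is perfectly balanced on every
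set. However it examines all $n$ nodes per lookup. One can instead tabulate the
winners under an approximately min-wise independent family of permutations
\cite{Broder}, but the families given there have at least $n^2$ members.

Jump consistent hash \cite{Jump} and AnchorHash \cite{Anchor} are fast and
balanced. However the first cannot remove an arbitrary node, and the second
depends on the order of updates. Consistent hashing with bounded loads \cite{MTZ}
enforces a cap on every input, but a key's owner depends on the other keys. The
lower bounds of Aspnes, Safra and Yin \cite{ASY} concern few keys per node, and
not memory or time.

We determine how far the three properties are compatible, counting memory reads
in a static table and treating hash functions as ideal. Suppose that identifiers
come from a set of size $N$, and that balance is required for every set of $n_0$
to $\Gamma n_0$ nodes, where $N^{\Omega(1)}\le n_0\le N^{1/3}$ and $\Gamma\ge2$.
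For fixed $\varepsilon$, and $O(s)$ words per node with $s\ge(\ln\ln N)^2$, the
optimal cost of a lookup is
\[
\Theta\!\left(1+\frac{\ln\Gamma+\ln\ln N}{\ln s}\right).
\]
The first term in the numerator pays for multiple probes, and the second for
decompressing a virtual node. Both lower bounds hold for arbitrary data
structures and any constant ratio. We also balance sets of all sizes with
$O(n/\varepsilon^2)$ words and $O(\frac1\varepsilon+\ln N)$ reads, which for
fixed $\varepsilon$ is optimal for linear memory.

Our tables adapt compressed suffix arrays \cite{GV} and ball inheritance
\cite{CLP}. The $\ln\Gamma$ bound uses cell sampling \cite{PTW} and parallels the
degree bound for dispersers \cite{RT}. The closest precedent for the $\ln\ln N$
bound is Gr{\o}nlund and Larsen's bound of the same form for ball inheritance
\cite{GL}. Their proof uses the tree which defines that problem. Here the
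designer chooses the hash function, so we have to extract the required structure
from the lookup algorithm.

\section{Analysis}

Identifiers and memory words have $w$ bits. Let $N=2^w$ be large and $L=\ln N$.
Each key $x$ ranks all identifiers, and $f(x,S)$ is the first member of the live
set $S$ in that ranking. This is the usual form of a monotone hash \cite{Karger}.
We write $\mu(Y)$ for the proportion, or \emph{mass}, of the keys in $Y$. The
load of $v$ is $\mu\{x:f(x,S)=v\}$, and $S$ is \emph{$\rho$-balanced} if all
loads are at most $\rho/|S|$.

A lookup knows $x$, $n=|S|$ and the hash function, and adaptively reads words of
a table built from $S$. Computation is free. The cost is the number of reads,
averaged over keys, for the worst $S$. For $n<N$ it is at least one. The lower
bounds also cover randomized constructions which meet their guarantees on all
sets at once, by fixing the random choices.

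\subsection{Hashing nodes along a walk}

We give each node one point on each of $J$ unit rings. Independent points would
be expensive to store, so we take them from a random walk.

The Margulis graph on $(\mathbb{Z}/N^2)^2$ has eight \emph{steps}, taking $(a,b)$
to
\[
(a\pm2b,\,b),\quad(a\pm(2b+1),\,b),\quad(a,\,b\pm2a),\quad(a,\,b\pm(2a+1)).
\]
Its nontrivial eigenvalues have absolute value at most $5\sqrt2$
\cite[Theorem~8.2]{HLW}. Hoeffding's lemma for Markov chains
\cite[Theorem~2.1]{FJS} therefore gives, for a walk $X_0,\ldots,X_{J-1}$ from a
uniform vertex, functions $g_j$ with values in $[0,1]$, and real $\theta$,
\begin{equation}\label{eq:hoeffding}
\E\exp\Big(\theta\sum_j\big(g_j(X_j)-\E g_j(X_j)\big)\Big)\le e^{3\theta^2J}.
\end{equation}
Identify $(a,b)$ with the point of $[0,1)$ whose base-4 digits are
$2a_0+b_0,\ 2a_1+b_1,\ldots$, where $a_0,b_0$ are the least significant bits. The
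vertices become the multiples of $N^{-4}$. A residue class modulo $2^k$ becomes
an arc of length $4^{-k}$, which we call a \emph{depth-$k$ bucket}. Each step
permutes the buckets of each depth.

Every identifier hashes to an independent walk, and $X_j$ is its point on ring
$j$. A \emph{probe} is a uniform ring and a uniform position on it. Let $F(t)$ be
the probability that a probe has a live node within clockwise distance $t$.

\begin{lemma}\label{lem:cover}
Let $\frac1N\le\delta\le\frac14$ and $J\ge300w/\delta^2$. With probability at
least $1-\frac1N$, every nonempty $S$ and every $0\le t\le1$ satisfy
\[
1-F(t)\le h(nt),\qquad\text{where } h(r)=\frac{1+\delta r}{1+r}.
\]
\end{lemma}

\begin{proof}
Fix $S=\{v_1,\ldots,v_n\}$ and a multiple $t$ of $N^{-4}$. Say that a point
covers the arc of length $t$ which ends at it. Let $g_{ij}$ be the fraction of
$v_i$'s arc on ring $j$ that is not covered by $v_1,\ldots,v_{i-1}$. Then
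$F(t)=\frac tJ\sum_{i,j}g_{ij}$. Given the earlier nodes, the mean of $g_{ij}$ is
the length they leave uncovered on ring $j$. The average of these means over $j$
is at least $1-F(t)$.

Apply \eqref{eq:hoeffding} to each node in turn. The sum of the $g_{ij}$ falls
more than $\delta Jn/2$ below the sum of their conditional means with probability
at most $e^{-\delta^2Jn/48}\le N^{-9n}$. There are at most $N^n$ sets of size $n$
and $N^4$ positive values of $t$. So with the stated probability they all satisfy
$F(t)\ge nt\,(1-F(t)-\delta/2)$.

For general $t>0$, let $t'$ be the next multiple of $N^{-4}$. The function $F$ is
concave and $n$-Lipschitz with $F(0)=0$, so
$F(t)/t\ge F(t')/t'\ge n(1-F(t)-\delta)$. Rearranging gives the claim.
\end{proof}

An \emph{arc query} reports the live nodes within distance $t$ of a probe. Let
$w'$ be the power of two in $[w,2w)$, and from now on let $J$ be the least
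multiple of $w'$ allowed by Lemma~\ref{lem:cover}. We prove the following in
Section~\ref{sec:impl}.

\begin{lemma}\label{lem:tables}
Every $S$ can be stored so that an arc query takes $O(1+Dnt)$ reads on average
over the probe, using either
\begin{enumerate}
\item[(a)] $O\big(\frac{nw}{D\delta^2}\big)$ words, for any power of two
  $D\le w$; or
\item[(b)] $O\big(\frac{nRD}{\delta^2}\big)$ words, for any power of two $R\ge2$,
  with $D=\lceil\log_Rw'\rceil$.
\end{enumerate}
\end{lemma}

\subsection{Probing in rounds}

To serve sets of $n_0$ to $\Gamma n_0$ nodes, hash each key to rounds of $K$
independent probes. Use the first round in which some probe has a live node
within distance $1/n_0$, and return the closest such node. This ranks the
identifiers by round, then distance, then identifier. For $n_0=1$ there is only
one round, and the rule is that of \cite{AO}.

\begin{theorem}\label{thm:upper}
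There are constants $c,C>0$ with the following property. Let
$0<\varepsilon\le1$, $\frac1N\le\delta\le c\varepsilon$ and
\[
K=\left\lceil C\left(\frac1\varepsilon+\frac{\ln\Gamma}{\ln(1/\delta)}\right)\right\rceil.
\]
With probability at least $1-\frac1N$ over the node hash, every set of $n_0$ to
$\Gamma n_0$ nodes is $(1+\varepsilon)$-balanced, and its lookups cost $O(K+D)$
reads with either table of Lemma~\ref{lem:tables}.
\end{theorem}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:cover}. The distance from a probe to a
given node is uniform. The node wins at distance $t$ only if the other probes
find nothing closer. So, as in \cite{AO}, it wins a round with probability at most
\[
K\int_0^{1/n_0}(1-F(t))^{K-1}\dd t\le\frac Kn\int_0^\Gamma h(r)^{K-1}\dd r.
\]
We have $1/h(r)\ge1+(1-2\delta)r$ for $r\le1$, and $1/h(r)\ge1+r/2$ for
$r\le\delta^{-1/2}$. For larger $r$ we have $h(r)\le\sqrt\delta$. Hence
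\begin{equation}\label{eq:integral}
K\int_0^\Gamma h^{K-1}\le\frac{K}{K-2}\left(\frac1{1-2\delta}
+2\Big(\frac23\Big)^{K-2}\right)+K\Gamma\delta^{(K-1)/2}
=1+O\Big(\delta+\frac1K\Big).
\end{equation}
A round finds nothing with probability at most $h(1)^K\le(2/3)^K$. Summing over
rounds bounds every load by $(1+\varepsilon)/n$.

To evaluate a round, make arc queries at all $K$ probes with radius
$t_i=\min(\frac{2^i}{Kn},\frac1{n_0})$, for $i=0,1,\ldots$. Stop when a node is
reported or the radius $1/n_0$ has been tried. For $i\ge1$, a probe is queried at
stage $i$ only if the other probes found nothing at stage $i-1$. That event is
independent of the probe, so the stage costs
$O\big((K+D)\,2^i\,h(2^{i-1}/K)^{K-1}\big)$ on average. Since $h$ decreases,
\[
2^i\,h(2^{i-1}/K)^{K-1}\le4K\int_{2^{i-2}/K}^{2^{i-1}/K}h^{K-1}.
\]
These intervals are disjoint and lie in $[0,\Gamma]$. By \eqref{eq:integral} a
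round costs $O(K+D)$, and there are $O(1)$ rounds on average.
\end{proof}

Take $n_0=1$, $\Gamma=N$, $\delta=c\varepsilon$ and table (a) with $D=\Theta(w)$.
For $\varepsilon\ge\frac1{cN}$ this balances every set with $O(n/\varepsilon^2)$
words and $O(\frac1\varepsilon+\ln N)$ reads.

\subsection{The cost of a range of sizes}

We now consider an arbitrary consistent hash. Fast lookups on small sets force
imbalance on some larger set.

\begin{theorem}\label{thm:range}
Let $n,\Gamma\le N^{1/3}$ be positive integers and $1\le s\le N^{1/2}$. Suppose
that sets of $n$ nodes are stored in $sn$ words with lookup cost $T\le n/256$.
Then some set of $\Gamma n$ nodes has peak-to-average load ratio at least
$\frac{\Gamma}{16}(64s)^{-4T}$.
\end{theorem}

\begin{proof}
Call an answer \emph{deep} if at least $\frac N{4n}$ identifiers precede it in the
key's ranking. For a uniform $n$-set, a given key has a deep answer with
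probability at least $\frac23$. So for at least a third of all $n$-sets, half of
the keys have deep answers. For these sets, a quarter of the keys have deep
answers and read at most $4T$ words.

A uniform sample of $\lfloor n/16\rfloor$ words contains all the reads of such a
key with probability at least $(64s)^{-4T}$. So each of these sets $S$ has a
sample which yields deep answers for keys of mass at least $\frac14(64s)^{-4T}$.
The sampled addresses and contents determine the set $Q$ of keys for which they
yield deep answers. They also determine the set $W$ of identifiers which precede
the answer for no key in $Q$. Clearly $S\subseteq W$.

There are at most $N^{n/8}$ possible samples. Hence one of those chosen has
$\binom{|W|}n\ge\frac13N^{-n/8}\binom Nn$, which gives
$|W|\ge\frac13N^{7/8}\ge\Gamma n$. Take $\Gamma n-1$ nodes from $W$ and add a
uniform identifier $u$. For each key in $Q$, with probability at least
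$\frac1{4n}$ the identifier $u$ precedes all of $W$. So some $u\notin W$ has load
at least $\frac{\mu(Q)}{4n}$.
\end{proof}

In particular, linear memory and constant lookup cost permit a ratio of
$\Omega(N^{1/3})$.

\subsection{The cost of a single size}

Knowing the number of nodes avoids Theorem~\ref{thm:range}, but still leaves a
cost. In this subsection we fix $\rho\ge1$ and $\gamma>0$, and assume that
$N^\gamma\le n\le N^{1/3}$ and that every set of $n$ or $n+1$ nodes is
$\rho$-balanced. Constants may depend on $\rho$ and $\gamma$. We merge keys with
the same ranking and lookup decision tree, so that the key space is finite.
Entropy and mutual information are in nats.

We first show that a short description of a node cannot locate its keys.

\begin{lemma}\label{lem:core}
Let $\lambda=100\rho$. There is a set $V$ of at least $N^{4/5}$ identifiers, and
key sets $B_v$ for $v\in V$ with $\mu(B_v)\le\lambda/n$, such that:
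\begin{enumerate}
\item For every $n$-set $S\subseteq V$, at least half of the keys $x$ lie in
  $B_{f(x,S)}$.
\item If $v$ is uniform in $V$ and $Y$ is a random key set, possibly depending on
  $v$, then
  \[
  n\,\E\,\mu(B_v\cap Y)\le\lambda\left(\E\,\mu(Y)+\frac{2I(v;Y)+2}{L}\right).
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_v$ be the set of keys which rank $v$ among their first
$\lceil4\rho N/n\rceil$ identifiers. Given an $n$-set $S$, a uniform additional
identifier takes each key outside $\bigcup_{v\in S}A_v$ with probability at least
$4\rho/n$. By balance these keys have mass at most $\frac14$. Every other key $x$
lies in $A_{f(x,S)}$.

Choose a nonempty set $V$ of identifiers and a key set $Y_0$ to minimize
\[
\Phi(V,Y_0)=\max_{v\in V}n\mu(A_v\setminus Y_0)
+\lambda\mu(Y_0)+\frac\lambda L\ln\frac N{|V|}.
\]
At least half of all identifiers have $n\mu(A_v)\le10\rho$. Taking these with the
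empty key set shows that the minimum is at most $\lambda/5$. So
$\mu(Y_0)\le\frac15$ and $|V|\ge N^{4/5}$, and the sets $B_v=A_v\setminus Y_0$
satisfy the mass bound and the first claim.

Put $\xi(v,Y)=L\big(n\mu(B_v\cap Y)/\lambda-\mu(Y)\big)$. Fix $Y$ and $u>0$, and
let $V'=\{v\in V:\xi(v,Y)\ge u\}$. If $V'$ is nonempty then
\[
\Phi(V',Y_0\cup Y)\le\Phi(V,Y_0)+\frac\lambda L\Big(\ln\frac{|V|}{|V'|}-u\Big),
\]
so $|V'|\le e^{-u}|V|$ by minimality. Hence $\E e^{\xi/2}\le2$ when $v$ and $Y$
are independent. The Donsker--Varadhan inequality gives
$\E\xi/2\le I(v;Y)+\ln2$ under any joint law, which implies the second claim.
\end{proof}

\begin{theorem}\label{thm:single}
Under the assumptions of this subsection, if sets of $n$ nodes are stored in $sn$
words with lookup cost $T$, then $T\ln(2sT)=\Omega(\ln\ln N)$.
\end{theorem}

The keys of one node all return the same answer, so their lookups must merge. We
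find a point at which they merge quickly. The words read before that point say
little about the node, so the same keys would also merge fairly often without it.
This lets us describe them cheaply, contradicting Lemma~\ref{lem:core}.

\begin{proof}
Replace $T$ by $\lceil8T\rceil$, so that keys of mass at most $\frac18$ read more
than $T$ words. We may assume that no lookup reads a word twice. Let
$p=(CsT)^{-6}$ for a large constant $C$. It suffices to derive a contradiction
from
\begin{equation}\label{eq:assume}
p^{3(T+1)}\ge L^{-1/2}.
\end{equation}
Draw $v_1,\ldots,v_n$ independently and uniformly from $V$. With probability
$1-o(1)$ they are distinct, and form $S$. Otherwise let $S$ be a fixed $n$-set.
Write $M_W$ for the contents of a set $W$ of words in the table for $S$.

\emph{Step 1: choosing where lookups merge.}
A word is \emph{heavy} if keys of mass more than $\frac1{pn}$ read it within their
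first $T$ reads. Let $\Heavy$ list the addresses and contents of the heavy words.
There are at most $pTn$ of them, so $\Heavy$ has entropy $O(pTnL)$.

The \emph{path} of a key lists the other words among its first $T$ reads, in
order, followed by its answer if the lookup has finished. Any word or answer lies
on the paths of keys of mass at most $\frac1{pn}$, since $\rho\le1/p$.

Call $x$ \emph{good} if the $v_i$ are distinct, $x\in B_{f(x,S)}$, and its lookup
finishes within $T$ reads. The good keys have expected mass at least $\frac13$.
Let $m(v,c)$ be $n$ times the mass of the good keys with answer $v$ whose path
contains $c$. Discard the keys of nodes with $m(v,v)<\frac1{12}$, losing mass at
most $\frac1{12}$.

For a remaining good key with path $c_1,\ldots,c_k=v$, its \emph{anchor} is an
element $c_t$ which maximizes $p^{3t}m(v,c_t)$. Then
\begin{equation}\label{eq:anchor}
\frac{p^{3T}}{12}\le m(v,c_t)\le\rho,\qquad
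m(v,c_{t-j})\le p^{3j}\,m(v,c_t).
\end{equation}
Form \emph{groups} of keys with the same answer $v$ and anchor $c$. Discard a
group if its mass is below $\frac{m(v,c)}{12(T+1)n}$. This loses at most another
$\frac1{12}$, because $\sum_{v,c}m(v,c)\le(T+1)n$.

By \eqref{eq:anchor} there is a fixed number $m\in[p^{3T}/12,\rho]$ such that the
groups with $m\le m(v,c)<2m$ have expected total mass
\[
\beta=\Omega\Big(\frac1{T\ln(1/p)}\Big).
\]
Keep only these groups. Each has mass at least $g/n$, where $g=\frac m{24T}$, so
a node has at most $\rho/g$ of them.

Set $b=\sqrt p\,mL$. By \eqref{eq:assume}, $b\ge\sqrt L/12$ and
$T\ln(1/p)\le\ln L$, while $s$, $1/p$ and $1/g$ are at most $L^{O(1)}$. Also
$b\le\frac14\ln n$ for large $C$.

Now draw a random key $x$. If it lies in a kept group $G$, say that the draw
\emph{succeeds}, let $v_i$ be its answer, and draw a second key $z$ from $\mu$
conditioned on $G$. Success has probability $\beta$, and given success $x$ and
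$z$ are exchangeable.

\emph{Step 2: the words before the anchor carry little information.}
Let $\sigma$ contain each address independently with probability $p$,
independently of everything so far. For a set $W$ of words and a word $d$, define
\[
\ell_i(W)=\ln\Pr[v_i\mid v_{<i},\Heavy,M_W],\qquad
\Delta_i(d\mid W)=\big(\ell_i(W\cup\{d\})-\ell_i(W)-1\big)_+,
\]
evaluated at the actual values of the variables. Apply the inequality
$r(\ln r-1)_+\le r\ln r-r+1$ to the likelihood ratio
$r=e^{\ell_i(W\cup\{d\})-\ell_i(W)}$. For fixed $d$ and $W$ it gives
\[
\E\,\Delta_i(d\mid W)\le I(v_i;M_d\mid v_{<i},\Heavy,M_W).
\]
By the chain rule the right sides sum over $i$ to at most $L$. So the quantities
$\iota_i(d)=\E_\sigma\Delta_i(d\mid\sigma)$, which depend only on the nodes,
satisfy
\begin{equation}\label{eq:budget}
\E\sum_{i,d}\iota_i(d)\le snL.
\end{equation}

On success, let $P$ be the set of words which precede the anchor on the path of
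$x$ or of $z$, and put $\Lambda=\ell_i(\sigma\cup P)-\ell_i(\sigma)$. Add the
words of $P$ to $\sigma$ one at a time, working \emph{backwards} from the anchor
and alternating between the two paths. Then $\Lambda$ is at most $2T$ plus the
sum of the corresponding terms $\Delta_i$.

A word $d$ which lies $j\ge1$ places before the anchor is added after a set $P'$
of fewer than $2j$ others. The set $P'$ does not depend on $\sigma$, and
$\sigma\cup P'$ is distributed as $\sigma$ conditioned on containing $P'$. So by
\eqref{eq:anchor},
\[
\E_\sigma\Delta_i(d\mid\sigma\cup P')\le p^{-2j}\iota_i(d)
\le p^{1-3j}\iota_i(d)\le\frac{2pm}{m(v_i,d)}\,\iota_i(d).
\]
Given the nodes, the probability of succeeding with answer $v_i$ and with $d$ on
the path of $x$ is at most $m(v_i,d)/n$. The same holds for $z$. Hence
\eqref{eq:budget} gives $\E[(\Lambda-2T)_+;\text{success}]\le4pmsL$. Since
$b\ge4T$,
\begin{equation}\label{eq:info}
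\Pr[\text{success},\ \Lambda>b]\le8s\sqrt p.
\end{equation}

\emph{Step 3: the two keys also merge without knowledge of the node.}
Let $Z_i=(v_{<i},\Heavy,\sigma,M_\sigma)$. For fixed keys $x,z$, let
$\kappa_i(x,z)$ be the probability, given $Z_i$, that their paths share an
element. Put $\Near_i(z)=\{x:\kappa_i(x,z)\ge e^{-2b}\}$. A path has at most $T+1$
elements, so Markov's inequality gives
\begin{equation}\label{eq:near}
\mu(\Near_i(z))\le\frac{(T+1)e^{2b}}{pn}.
\end{equation}

Fix $i,x,z$ and values of $Z_i$ and $v_i$. Let $\mathcal{E}$ be the event that $x$
and $z$ lie in the same kept group of $v_i$ and $\Lambda\le b$. We claim that
\begin{equation}\label{eq:change}
\Pr[\mathcal{E}\mid v_i,Z_i]\le(T+1)^2e^b\kappa_i(x,z).
\end{equation}
Fix the positions $t,t'$ of the anchor on the two paths, in one of $(T+1)^2$ ways.
Let $\tau$ record the addresses and contents of the first $t-1$ words on the path
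of $x$ and the first $t'-1$ on the path of $z$. Consider a value of $\tau$ which
occurs in $\mathcal{E}$ with these positions. Given $\Heavy$, it occurs exactly
when the listed words have the listed contents. It also determines the next
element of each path, and so forces the paths to meet. By Bayes' rule,
\[
\Pr[\tau\mid v_i,Z_i]=e^\Lambda\Pr[\tau\mid Z_i]\le e^b\Pr[\tau\mid Z_i].
\]
Distinct values of $\tau$ are disjoint events. Summing over them and over $t,t'$
proves \eqref{eq:change}.

Given the nodes, a pair in one kept group is drawn with probability at most
$\mu(x)\mu(z)\,n/g$. Sum \eqref{eq:change} over $i$ and over the pairs in
$B_{v_i}$ with $\kappa_i(x,z)<e^{-2b}$. This gives
\[
\Pr[\text{success},\ \Lambda\le b,\ x\notin\Near_i(z)]
\le\frac{\lambda^2(T+1)^2e^{-b}}g=o(1/L).
\]
With \eqref{eq:info}, for large $C$ and $N$ we obtain
\begin{equation}\label{eq:gain}
\Pr[\text{success},\ x\in\Near_i(z)]\ge\beta/2.
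\end{equation}

\emph{Step 4: describing the keys of a node.}
We use a shared random sequence, as in rejection sampling protocols \cite{HJMR}.
Let $z_1,z_2,\ldots$ be fresh independent random keys, divided into blocks of
length $\lfloor ne^{-3b}\rfloor\ge1$. Choose $i$ uniformly. For each kept group
$G$ of $v_i$, let $z_G$ be the first key of the sequence in $G$, and write down
the number of its block. Let $Y$ be the union of $\Near_i(z)$ over all keys $z$
in the listed blocks.

By \eqref{eq:near}, $\mu(Y)\le\rho(T+1)e^{-b}/(gp)=o(1/L)$. Each $z_G$ has the law
of $\mu$ conditioned on $G$, and the groups of $v_i$ are disjoint subsets of
$B_{v_i}$. So \eqref{eq:gain} gives $n\,\E\,\mu(B_{v_i}\cap Y)\ge\beta/2$.

The set $Y$ is determined by $i$, $Z_i$, the sequence and the list. The sequence
is independent of $(i,Z_i,v_i)$. By the chain rule,
\[
I(v_i;i,Z_i)=\frac1n\sum_{j=1}^nI(v_j;\Heavy,M_\sigma\mid v_{<j},\sigma)
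=O\big(p(T+s)L\big).
\]
Given the nodes, each block number has mean at most $1+2e^{3b}/g\le e^{4b}$. With a
self-delimiting code it takes $O(b)$ bits on average. So the list has entropy
$O(\rho b/g)=O(T\sqrt p\,L)$, and $I(v_i;Y)=O((s+T)\sqrt p\,L)$.

Since $v_i$ is uniform in $V$, Lemma~\ref{lem:core} now gives
\[
\frac1{T\ln(1/p)}=O\Big((s+T)\sqrt p+\frac1L\Big),
\]
with a constant independent of $C$. As $\sqrt p=(CsT)^{-3}$ and
$T\ln(1/p)\le\ln L$, this is false for large $C$ and $N$.
\end{proof}

\subsection{Performance summary}

\begin{theorem}\label{thm:main}
Fix $\varepsilon,\gamma>0$, and let $N^\gamma\le n_0\le N^{1/3}$ and
$2\le\Gamma\le N/n_0$. Suppose that $s\ge(\ln\ln N)^2$, or that
$\Gamma\ge N^\gamma$ and $s\ge2$. Among consistent hashes which are
$(1+\varepsilon)$-balanced on every set of $n_0$ to $\Gamma n_0$ nodes and use
$O(s)$ words per node, the optimal lookup cost on these sets is
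\[
\Theta\!\left(1+\frac{\ln(\Gamma\ln N)}{\ln s}\right).
\]
If sets of all sizes must be balanced, it is $\Theta(1+\frac{\ln N}{\ln s})$ for
every $s\ge2$. The lower bounds hold with any constant in place of
$1+\varepsilon$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1$ for the upper bounds. We may also assume
$s\le N^{1/4}$, since at that point the bound is already constant.

For $s\ge(\ln\ln N)^2$, use Theorem~\ref{thm:upper} with
$\delta=\min(c\varepsilon,s^{-1/8})$ and table (b) with $R=\Theta(s^{1/4})$. Then
$K=O(1+\frac{\ln\Gamma}{\ln s})$ and $D=O(1+\frac{\ln w}{\ln s})=O(\sqrt s)$, so
the memory is $O(s)$ words per node. For $\Gamma\ge N^\gamma$, or for all sizes,
use the same $\delta$ and table (a) with $D=\Theta(1+w/\sqrt s)$.

Theorem~\ref{thm:range}, with $n=n_0$ and range factor
$\lfloor\min(\Gamma,N^{1/3})\rfloor$, gives
$T=\Omega(1+\frac{\ln\Gamma}{\ln s})$. This suffices when $\Gamma\ge N^\gamma$,
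and so also for all sizes. When $s\ge(\ln\ln N)^2$, Theorem~\ref{thm:single} adds
$T=\Omega(\frac{\ln\ln N}{\ln s})$, because either $T\ge\ln\ln N$ or
$\ln(2sT)=O(\ln s)$.
\end{proof}

Table~\ref{table:summary} lists some cases. In each of its last three rows the
lookup cost is optimal for the memory.

\begin{table}[ht]
\centering
\caption{Ratio $1+\varepsilon$, for fixed $\varepsilon,\eta>0$ and $n_0$ as in
Theorem~\ref{thm:main}}
\label{table:summary}
\begin{tabular}{|l||l|r|r|}
\hline
 & Balanced on & Words per node & Reads\\
\hline
Multi-probe \cite{AO} & a fixed set, w.h.p. & $O(1)$ & $O(1)$\\
Highest weight \cite{Thaler} & every set & $O(1)$ & $O(n)$\\
\hline
This paper & every set & $O(1)$ & $\Theta(\ln N)$\\
This paper & every set & $O(\ln^\eta N)$ & $\Theta(\frac{\ln N}{\ln\ln N})$\\
This paper & every set of size $n_0$ to $2n_0$ & $O(\ln^\eta N)$ & $\Theta(1)$\\
\hline
\end{tabular}
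\end{table}

\section{Implementation}\label{sec:impl}

We use two results from \cite{RRR}. A vector of $u$ bits can be stored in $O(u)$
bits with rank and select in $O(1)$ reads. A set of at most $n$ elements from a
universe of size $u$, $n\le u\le2^{O(w)}$, can be stored in
$O(n\ln\frac{2u}n)$ bits so that $O(1)$ reads test membership and give the rank
of a member. We pack these structures into slots of fixed size, so that their
addresses can be computed.

\begin{proof}[Proof of Lemma~\ref{lem:tables}]
Choose $k$ with $n\le4^k<4n$. The queried arc meets $O(1+nt)$ buckets of depth
$k$. For every $S$, the average number of nodes whose depth-$(k+i)$ bucket meets
that arc is at most
\begin{equation}\label{eq:meet}
n(t+4^{-k-i})\le nt+4^{-i}.
\end{equation}
Once we know an identifier, its exact position follows from the hash function.

(a) On each ring, order the nodes by depth-$k$ bucket and then by identifier.
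Store the bucket sizes in unary. For each of the eight steps, store one bit
vector marking the entries whose walk arrives by that step, and one marking those
whose walk leaves by it. This takes $O(n)$ bits per ring.

Consider the $r$th entry of a bucket on ring $j$ among those arriving by a given
step. It is the $r$th entry leaving by that step in the preimage bucket on ring
$j-1$. So rank and select follow a walk backwards in $O(1)$ reads per step.

Rings whose index is divisible by $D$ store the identifiers. On any other ring,
if $2^i$ is the largest power of two dividing its index, store $i$ further digits
of each position. This adds $O(1)$ digits per entry on average. The total is
$O(nJ)$ bits and $O(nJ/D)$ words, as claimed.

For a query, follow backwards each entry in the buckets which meet the arc.
Within $2^i$ steps we reach an index divisible by $2^i$. The digits there,
together with the steps taken, give the node's depth-$(k+i)$ bucket on the
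original ring. Abandon the entry if that bucket misses the arc. By
\eqref{eq:meet} the average cost is
\[
O\Big(1+nt+\sum_{2^i<D}2^{i+1}(nt+4^{-i})\Big)=O(1+Dnt).
\]

(b) For $0\le i\le D$, divide the rings into aligned blocks of length
$b_i=\min(R^i,w')$. The \emph{level-$i$ record} of a node in such a block consists
of its steps within the block and its depth-$(k+i)$ bucket on the first ring. It
determines the depth-$(k+i)$ bucket on every ring of the block. Since $i\le b_i$,
there are $n2^{O(b_i)}$ possible records.

Given a level-$i$ record, the level-$(i+1)$ record in the enclosing block is
specified by its steps and one more digit, which is $O(b_{i+1})$ bits. For each
block at level $i<D$, store the set of records which occur. With each record store
the list of its distinct extensions, and delimit the lists by a bit vector. This
takes $O(nb_{i+1})$ bits per block, and $O(nJR)$ bits per level. At level $D$ the
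lists hold identifiers instead, which takes $O(nJ)$ bits. The total is
$O(nJRD/w)$ words, as claimed.

For a query, the buckets which meet the arc are level-0 records. List their
extensions recursively, abandoning any record whose bucket on the queried ring
misses the arc. The lists read at level $i$ have at most one item for each node
counted in \eqref{eq:meet}, and each item takes $O(1)$ reads. Summing over levels
gives $O(1+Dnt)$.
\end{proof}

\section{Discussion}

For a set of nodes fixed in advance, multi-probe consistent hash needs only linear
memory and constant time. No consistent hash in our model keeps both on every
set. If the cluster size is roughly known, $\ln^\eta N$ words per node restore
constant lookups. If it is unrestricted, a polylogarithmic memory overhead saves
only a factor of $O(\ln\ln N)$.

The construction relies on an ideal node hash. The hash may be public and remains
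valid for all sets, but we give no explicit function with the property in
Lemma~\ref{lem:cover}. The tables are static, and we have not bounded their update
time. The constants are large and we have made no measurements.

Two gaps remain in the trade-off. We have not determined the best dependence on
$\varepsilon$. And for linear memory with $\Gamma=2$, our bounds on the lookup
cost are $\Omega(\frac{\ln\ln N}{\ln\ln\ln N})$ and $O(\ln N)$.

\end{document}
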